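\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\LARGE On the computational hardness of minimax estimation\\[1mm] in the Gaussian sequence model\\[2mm] under explicit convex constraints}
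\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The minimax rate of the Gaussian sequence model over a bounded convex set $K\subset\RR^n$ is determined by the local entropy of $K$. We show that it cannot be attained efficiently, even when the constraints are written out in full. Let
\[
K=\{X\in L: X\succeq 0,\ \tr X\le 1\},
\]
where $L$ is a given linear space of matrices. Under the randomized exponential time hypothesis, every polynomial time estimator exceeds the minimax risk by a factor $n^{c}$ on some such sets, where $c>0$ is an absolute constant. Already $\mathsf{NP}\ne\mathsf{RP}$ excludes a factor $O(\log n)$, and approximating the minimax risk itself within $n^c$ is $\mathsf{NP}$-hard. For polytopes we obtain a gap larger than every power of $\log n$. These results use only worst case complexity assumptions and do not restrict the output of the estimator. They rest on a semidefinite program of polynomial size which approximates, to inverse polynomial accuracy, the convex hull of the encoded satisfying assignments of any Boolean formula.
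\end{abstract}

\section{Introduction}

We observe $Y=\mu+\xi$, where $\xi\sim N(0,\sigma^2\mathbb I_n)$ and $\mu$ lies in a known bounded convex set $K\subset\RR^n$. The minimax risk is
\[
\MM(K,\sigma)=\inf_{\hat\nu}\sup_{\mu\in K}\EE\|\hat\nu(Y)-\mu\|^2 .
\]
Chatterjee \cite{Cha} showed that the constrained least squares estimator (LSE) can exceed $\MM$ by a factor of order $\sqrt n$, and asked for a general estimator which is minimax up to a constant. Neykov \cite{Ney} gave one, and proved that $\MM\asymp\varepsilon^{*2}\wedge\diam(K)^2$, where $\varepsilon^*=\sup\{\varepsilon:\varepsilon^2/\sigma^2\le\log M^{\rm loc}(\varepsilon)\}$ and $\log M^{\rm loc}$ is the local entropy of $K$. That estimator searches a tree of packing sets and is intractable. The first open question of \cite{Ney} is whether some computationally feasible general scheme does equally well.

We answer this question negatively, under standard complexity assumptions, for the feasible regions of linear and semidefinite programs. For a linear subspace $L$ put
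\[
P(L)=\Big\{x\in L: x\ge0,\ \sum_i x_i\le1\Big\},\qquad S(L)=\{X\in L:X\succeq0,\ \tr X\le1\}.
\]
In the first case $L\subset\RR^n$. In the second $L$ consists of symmetric $N\times N$ matrices, $n=N^2$, and $\|\cdot\|$ is the Frobenius norm. Thus we are denoising a subprobability vector, or a positive semidefinite matrix, which obeys known linear equations. The LSE is a standard convex program in both cases. Nevertheless, over the spectrahedra $S(L)$ no polynomial time scheme comes within a factor $n^c$ of the minimax risk, and over the polytopes $P(L)$ none comes within a polylogarithmic factor.

The argument has two parts. The geometric part turns a formula with a unique satisfying assignment into a set $K$ which is extremely close to a line segment, whose endpoint encodes the assignment. The minimax risk is then that of a one dimensional problem. The statistical part shows that an accurate estimator, when run on \emph{pure noise}, reveals this endpoint with a probability far larger than that of a blind guess. In particular we never need to simulate data from the unknown mean, which is the step that usually forces an average case assumption.

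\subsection{Related Literature}

Efficient estimators which are minimax up to constant or logarithmic factors are known for many classes. These include quadratically convex orthosymmetric sets \cite{DLM}, symmetric polytopes given by their facets \cite{JZ} or vertices \cite{Zha}, certain type-2 bodies \cite{Ney2}, and balls of symmetric norms \cite{Ney3}. Juditsky and Nemirovski \cite{JN} treat spectratopes, which include all sets given by a two sided matrix inequality $-\mathbb I\preceq\sum_i\mu_iA_i\preceq \mathbb I$. In \cite{JN2} they propose an efficient estimator for general tractable sets and prove near optimality in special cases. Our results show that the guarantees of \cite{JZ,JN} do not survive the passage from two sided to one sided inequalities, whichever efficient estimator is used.

Computational gaps in statistics are mostly derived from average case assumptions such as planted clique, and for nonconvex parameter sets \cite{BR,MW}. A notable exception is \cite{ZWJ}, which uses a worst case assumption for sparse regression, but requires the estimator to output a sparse vector. We are not aware of an earlier gap for explicit convex constraints which follows from a worst case assumption.

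For bodies given by an oracle, the diameter is hard to approximate because a long needle can be hidden from the queries \cite{BGK}. Our sets are needles too, but nothing about them is hidden from the algorithm. For explicit polytopes, maximizing a quadratic function or the Euclidean norm is known to be hard to approximate \cite{BeR,Bri}. Such results do not suffice here. To bound the minimax risk we must control \emph{all} long vectors of $K$ when the formula is satisfiable.

The construction borrows several ideas. We use moment relaxations in the style of \cite{SA,Las}, expander codes \cite{Tan,SS}, amplification by expander walks \cite{AKS,AFWZ}, and multilinear extensions \cite{BFLS}. Closest in technique is the work on list decoding by sums of squares, where one proves the distance of a code for pseudo-distributions and then rounds by conditioning \cite{AJQ,JST,RR}. We need walks of logarithmic length in a program of polynomial size. We obtain this by treating a whole walk as one variable, and never using more than six walks at a time.

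\subsection{Organization}

Section \ref{sec:main} states the main results and derives them from a geometric theorem, which is proved in Section \ref{sec:con}. Section \ref{sec:fixed} considers estimators tailored to one fixed set. Section \ref{sec:disc} contains a short discussion.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $B(\theta,r)$ for the closed ball, and $\avg$ for a uniform average. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. A formula is a 3CNF formula, and its size is the number of its variables plus the number of its clauses. Sizes are assumed to exceed a suitable absolute constant. The randomized exponential time hypothesis (ETH), see \cite{IP}, implies that no randomized algorithm solves 3SAT on $\ell$ variables in time $2^{o(\ell)}$.

\section{Main Results}\label{sec:main}

\begin{definition}
A \emph{scheme} for the sets $S(L)$, or for the sets $P(L)$, is a randomized algorithm. It receives a rational basis of $L$, a rational $\sigma>0$, and access to the binary digits of $Y$, and it returns a rational vector $\hat\nu\in\RR^n$. Its running time is measured against the length of the description of $(L,\sigma)$. It has \emph{ratio} $\rho(n)\ge1$ if, for all inputs of sufficiently large dimension $n$,
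\[
\sup_{\mu\in K}\EE\|\hat\nu-\mu\|^2\le\rho(n)\,\MM(K,\sigma).
\]
\end{definition}

The output need not belong to $K$.

\subsection{Lower Bound}

\begin{theorem}[Spectrahedra]\label{thm:sdp}
There is an absolute constant $c>0$ for which the following hold for the sets $S(L)$.
\begin{enumerate}
\item[(a)] If a polynomial time scheme has ratio $n^c$, then 3SAT on $\ell$ variables can be solved in randomized time $2^{O(\sqrt\ell)}$. In particular ETH fails.
\item[(b)] If a polynomial time scheme has ratio $O(\log n)$, then $\mathsf{NP}=\mathsf{RP}$.
\item[(c)] It is $\mathsf{NP}$-hard to approximate $\MM(S(L),\sigma)$ within a factor $n^c$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Polytopes]\label{thm:lp}
Let $0<\epsilon<1/2$. If a polynomial time scheme for the sets $P(L)$ has ratio $\exp((\log n)^{1/2-\epsilon})$, then ETH fails. If it has ratio $(\log n)^{O(1)}$, then 3SAT can be solved in randomized quasipolynomial time.
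\end{theorem}

Both theorems are consequences of the following result.

\begin{theorem}\label{thm:geo}
From a formula $\varphi$ of size $m$ one can compute, in time polynomial in $n$, a subspace $L$ and a rational number $r^2>0$, in either of two versions:
\[
K=S(L),\quad n=m^{O(1)};\qquad\text{or}\qquad K=P(L),\quad \log n=O\big((\log m\log\log m)^2\big).
\]
To each satisfying assignment $w$ there corresponds a point $\theta_w$ of norm $r$, and the following hold.
\begin{enumerate}
\item[(i)] With $C_\varphi=\conv(\{0\}\cup\{\theta_w:w\text{ satisfies }\varphi\})$, we have $C_\varphi\subset K\subset C_\varphi+B(0,r/m)$.
\item[(ii)] Given $\varphi$ and any rational point of $B(\theta_w,r/20)$, one can compute $w$ in polynomial time.
\end{enumerate}
\end{theorem}

We postpone its proof to Section \ref{sec:con}. The next lemma is the statistical step.

\begin{lemma}\label{lem:noise}
Let $K$ be as in Theorem \ref{thm:geo}, and let $\hat\nu$ have maximal risk at most $r^2/800$ over $K$ at noise level $\sigma$. Apply $\hat\nu$ to $Y\sim N(0,\sigma^2\mathbb I)$, and apply the algorithm of (ii) to the result. Then each satisfying assignment $w$ is returned with probability at least $\frac14\exp(-r^2/\sigma^2)$.
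\end{lemma}

\begin{proof}
Let $E=\{\|\hat\nu-\theta_w\|\le r/20\}$. Markov's inequality gives $\PP_{\theta_w}(E)\ge1/2$. By Cauchy--Schwarz,
\[
\PP_{\theta_w}(E)^2\le\PP_0(E)\,\EE_0\Big(\frac{d\PP_{\theta_w}}{d\PP_0}\Big)^2=\PP_0(E)\exp(r^2/\sigma^2).\qedhere
\]
\end{proof}

An algorithm which runs for $T$ steps reads at most $T$ digits of each coordinate of $Y$. These can be sampled with total variation error $2^{-T'}$ in time polynomial in $T$, $T'$ and the input length. Hence finite precision does not affect what follows.

\begin{proof}[Proof of Theorems \ref{thm:sdp} and \ref{thm:lp}]
Start from a formula on $\ell$ variables, without repeated clauses. The reduction of Valiant and Vazirani \cite{VV} adds $O(\ell)$ random parity constraints, which we encode with uniquely determined auxiliary variables. It produces a formula $\varphi$ of size $\ell\le m\lesssim\ell^3$. If the original formula is unsatisfiable, so is $\varphi$. Otherwise $\varphi$ has exactly one satisfying assignment with probability $\gtrsim1/\ell$.

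Build $K$ from $\varphi$. Suppose that a polynomial time scheme has ratio $\rho=\rho(n)\le m^2/6400$, and choose a rational $\sigma$ with
\[
\frac{r^2}{6400\rho}\le\sigma^2\le\frac{r^2}{1600\rho}.
\]
Then $\sigma\ge r/m$. If $w$ is the only satisfying assignment, then by (i) every point of $K$ is within $r/m$ of the line spanned by $\theta_w$. Projecting $Y$ onto this line shows that
\[
\MM(K,\sigma)\le\sigma^2+r^2/m^2\le2\sigma^2 .
\]
The scheme therefore has risk at most $r^2/800$. By Lemma \ref{lem:noise}, $O(e^{6400\rho})$ independent runs on pure noise find $w$ with probability at least $1/2$. We check every candidate against $\varphi$, so an unsatisfiable formula is never accepted. Repeating everything $O(\ell)$ times solves 3SAT, with one sided error, in time
\begin{equation}\label{eq:time}
e^{6400\rho(n)}\,(n\ell)^{O(1)}.
\end{equation}

For spectrahedra $n\le\ell^{C}$, with $C$ absolute. Take $c=1/(2C)$, so that $n^c\le\sqrt\ell$. Then \eqref{eq:time} proves (a). If $\rho=O(\log n)$, then \eqref{eq:time} is polynomial in $\ell$, which proves (b). For polytopes $\log n=O((\log\ell\log\log\ell)^2)$. The two ratios in Theorem \ref{thm:lp} are then $\ell^{o(1)}$ and $(\log\ell)^{O(1)}$, and \eqref{eq:time} proves that theorem. In all these cases $\rho\le m^2/6400$ for large $\ell$.

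For (c), apply Theorem \ref{thm:geo} directly to the original formula, and take $\sigma\in[r/2,r]$. If the formula is unsatisfiable, then $K\subset B(0,r/m)$ and $\MM\le r^2/m^2$. Otherwise $K$ contains two points at distance $r$, and the two point bound gives $\MM\gtrsim r^2$. Since $n^{2c}\le m$, an approximation within $n^c$ separates the two cases.
\end{proof}

\begin{remark}
The proof of (a) still works if the scheme takes time $2^{n^c}$ on our instances. By the theorem of \cite{Ney}, the proof of (c) also shows that $\varepsilon^{*2}\wedge\diam(K)^2$ is $\mathsf{NP}$-hard to approximate within $n^c$. So, unless $\mathsf P=\mathsf{NP}$, no efficiently computable functional can replace the local entropy in that theorem.
\end{remark}

\subsection{Upper Bound}

For comparison we record that the LSE has a polynomial ratio. Bounds of this type appear in \cite{PN}, and we claim no novelty for it.

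\begin{proposition}
For every compact convex $K\subset\RR^n$, the maximal risk of the LSE is $\lesssim\sqrt n\,\MM(K,\sigma)$.
\end{proposition}

\begin{proof}
The two point bound gives $\MM\gtrsim\sigma^2\wedge\diam(K)^2$. This settles the case $\diam(K)\le\sigma$, so assume $\MM\gtrsim\sigma^2$. Recall that $M^{\rm loc}(u)$ is the largest size of a $u/c_0$-packing of a set $K\cap B(\theta,u)$ with $\theta\in K$, where $c_0$ is a large constant. By \cite{Ney} this function is non-increasing, and $\log M^{\rm loc}(u)>(2u^2/\sigma^2)\vee4\log2$ implies $\MM\ge u^2/(8c_0^2)$.

Put $\varepsilon=3c_0\sqrt\MM$. Then $\log M^{\rm loc}(u)\le k:=2\varepsilon^2/\sigma^2+3$ for all $u\ge\varepsilon$. For $\mu\in K$ and $t\ge\varepsilon$, the set $K\cap B(\mu,t)$ is thus covered by $e^{jk}$ balls of radius $tc_0^{-j}$, as long as $tc_0^{1-j}\ge\varepsilon$. Chaining down to scale $\varepsilon$ bounds its Gaussian width by $w(t)\lesssim t\sqrt k+\varepsilon\sqrt n$. The risk of the LSE at $\mu$ is $\lesssim t^2+\sigma^2$ whenever $\sigma w(t)\le t^2/2$ \cite[Theorem 2.3]{Bel}. This holds for some $t^2\asymp\sigma^2k+\sigma\varepsilon\sqrt n\lesssim\sqrt n\,\MM$.
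\end{proof}

\section{Construction of the Constraint Sets}\label{sec:con}

We first describe a relaxation of a general system of constraints, and give a condition under which it is nearly exact. We then verify this condition for two encodings of a formula.

\subsection{A Relaxation Indexed by Walks}

Fix a regular graph on a set $V$ of $M$ vertices, a finite alphabet $\Sigma$, and an integer $s$. Let $\cW$ be the set of walks with $s$ vertices. Each vertex of a uniformly chosen walk is uniform on $V$. For a labelling $x\in\Sigma^V$, let $x_A\in\Sigma^s$ be the sequence of labels along $A\in\cW$. Define $x_\bA\in\Sigma^{6s}$ in the same way for $\bA\in\cW^6$.

We are also given a list of constraints on $x$. Each involves at most $s$ vertices, which lie on at most three walks. A \emph{solution} is a labelling which satisfies all of them. Let $\cF_j$ be the linear span of all functions on $\Sigma^V$ which depend only on the labels along some $j$ walks.

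\begin{definition}
A linear functional $\Lambda$ on $\cF_6$ is \emph{admissible} if $\Lambda(1)\le1$, $\Lambda(\one\{x_\bA=a\})\ge0$ for all $\bA,a$, and $\Lambda(\one\{x\text{ violates }\gamma\})=0$ for every constraint $\gamma$. It is \emph{semidefinite} if it is admissible and $\Lambda(h^2)\ge0$ for all $h\in\cF_3$.
\end{definition}

Let $\cD$ be either of these two classes. It is convex, and it contains $0$ and the evaluation $\Lambda_z$ at any solution $z$. Put
\[
\theta(\Lambda)=|\cW|^{-3}\big(\Lambda(\one\{x_\bA=a\})\big)_{\bA\in\cW^6,\ a\in\Sigma^{6s}},
\]
so that $\|\theta(\Lambda_z)\|=1$.

For $\Lambda,\Lambda'\in\cD$ write $\pE=\Lambda\otimes\Lambda'$. This functional acts on the functions of a pair $(x,x')$ which belong to $\cF_6\otimes\cF_6$. We will use two of its properties.
\begin{enumerate}
\item[(L)] On functions of the labels along six fixed walks, $\pE$ is integration against a product of two subprobability measures. Under it, $x$ and $x'$ satisfy every constraint whose vertices lie on those walks.
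\item[(S)] If $\Lambda,\Lambda'$ are semidefinite, then $\pE[h^2]\ge0$ for all $h\in\cF_3\otimes\cF_3$.
\end{enumerate}
Property (L) follows by expanding a function in the indicators $\one\{x_\bA=a\}$. Property (S) holds because a tensor product of positive semidefinite forms is positive semidefinite. Define
\[
\alpha_v=\one\{x_v=x'_v\},\quad y_v=1-\alpha_v,\quad \alpha_A=\one\{x_A=x'_A\},\quad \bar\alpha=\avg_v\alpha_v,\quad\bar y=\avg_vy_v .
\]
The condition we need is
\begin{equation}\label{eq:sep}
\avg_{A\in\cW}\pE[\bar y\,\alpha_A]\le\eta\qquad\text{for all }\Lambda,\Lambda'\in\cD .
\end{equation}
Informally, two labellings which agree along a random walk agree everywhere.

\begin{lemma}\label{lem:round}
Suppose that \eqref{eq:sep} holds and $sM\eta\le1$. For every $\Lambda\in\cD$ there is a convex combination $\Lambda^\circ$ of $0$ and of evaluations at solutions such that
\[
\|\theta(\Lambda)-\theta(\Lambda^\circ)\|^2\le21\sqrt{sM\eta}.
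\]
\end{lemma}

\begin{proof}
For a walk $B=(v_1,\ldots,v_s)$ we have $1-\alpha_B\le\sum_iy_{v_i}$. Hence (L) and \eqref{eq:sep} give, for any two members of $\cD$,
\begin{equation}\label{eq:two}
\avg_{A,B}\pE[\alpha_A(1-\alpha_B)]\le s\eta .
\end{equation}
Write $p_A(a)=\Lambda(\one\{x_A=a\})$, define $p'_A(a)$ from $\Lambda'$ likewise, and consider the symmetric bilinear form
\[
Q(\Lambda,\Lambda')=\avg_A\sum_ap_A(a)p'_A(a)=\avg_A\pE[\alpha_A].
\]
Since $\langle\theta(\Lambda),\theta(\Lambda')\rangle=\avg_{\bA}\pE[\alpha_{A_1}\cdots\alpha_{A_6}]$, a union bound and \eqref{eq:two} yield
\begin{equation}\label{eq:Q}
0\le Q(\Lambda,\Lambda')-\langle\theta(\Lambda),\theta(\Lambda')\rangle\le5s\eta .
\end{equation}

We now define $\Lambda^\circ$. If $p_A(a)>0$, we may condition $\Lambda$ on the event $x_A=a$. Let $\pi_v$ be the conditional law of $x_v$, and put
\[
u(A,a)=\avg_v\Big(1-\sum_{b\in\Sigma}\pi_v(b)^2\Big).
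\]
With $\Lambda'=\Lambda$, condition \eqref{eq:sep} reads $\avg_A\sum_ap_A(a)^2u(A,a)\le\eta$. Call $(A,a)$ \emph{decided} if $p_A(a)>0$ and $u(A,a)<1/(2sM)$. Then
\begin{equation}\label{eq:und}
\avg_A\sum_{a\text{ undecided}}p_A(a)^2\le2sM\eta .
\end{equation}

For a decided pair, let $z=z(A,a)\in\Sigma^V$ assign to each $v$ the mode of $\pi_v$. For \emph{every} $v$,
\[
1-\pi_v(z_v)\le1-\sum_b\pi_v(b)^2\le Mu(A,a)<\frac1{2s}.
\]
By a union bound, $x$ equals $z$ on the vertices of any given constraint with conditional probability at least $1/2$. Violations have probability zero, so $z$ is a solution. Clearly $z_A=a$. The same union bound gives, for every walk $B$,
\begin{equation}\label{eq:half}
\Lambda(\one\{x_A=a,\ x_B=z_B\})\ge p_A(a)/2 .
\end{equation}
Set
\[
\Lambda^\circ=\avg_A\sum_{a\text{ decided}}p_A(a)\Lambda_{z(A,a)} .
\]
The weights sum to at most one, so $\Lambda^\circ$ has the required form and belongs to $\cD$.

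Let $\Lambda'\in\cD$ be arbitrary. Writing $z=z(A,a)$, we have
\[
Q(\Lambda-\Lambda^\circ,\Lambda')=\avg_A\sum_{a\text{ undecided}}p_A(a)p'_A(a)+\avg_{A,B}\sum_{a\text{ decided}}p_A(a)\big(p'_A(z_A)-p'_B(z_B)\big).
\]
By Cauchy--Schwarz and \eqref{eq:und}, the first term is at most $\sqrt{2sM\eta}$. For the second, $|p'_A(z_A)-p'_B(z_B)|$ is at most the $\Lambda'$-mass of the event that $x'$ agrees with $z$ along exactly one of $A,B$. If in addition $x$ agrees with $z$ along both, then $\alpha_A\ne\alpha_B$. So \eqref{eq:half} gives
\[
p_A(a)\,|p'_A(z_A)-p'_B(z_B)|\le2\,\pE\big[\one\{x_A=a\}\,|\alpha_A-\alpha_B|\big].
\]
Summing over $a$, averaging, and using \eqref{eq:two}, we obtain
\[
|Q(\Lambda-\Lambda^\circ,\Lambda')|\le\sqrt{2sM\eta}+4s\eta .
\]
Apply this with $\Lambda'=\Lambda$ and with $\Lambda'=\Lambda^\circ$. Together with \eqref{eq:Q} it gives
\[
\|\theta(\Lambda)-\theta(\Lambda^\circ)\|^2\le Q(\Lambda-\Lambda^\circ,\Lambda-\Lambda^\circ)+10s\eta\le2\sqrt{2sM\eta}+18s\eta\le21\sqrt{sM\eta}.\qedhere
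\]
\end{proof}

\subsection{Spectrahedra}\label{sec:sdp}

Fix a large prime $p\equiv1\pmod4$ and let $d=p+1$. By \cite{LPS}, one can construct in polynomial time a simple $d$-regular graph with $m\le M\le m^{O(1)}$ vertices whose transition matrix $W$ has norm at most $2\sqrt p/d$ on vectors of mean zero. We take $p$ so large that this is at most $\lambda=1/200$. The binary entropy of $1/25$ is less than $1/4$. So for large $d$ the Gilbert--Varshamov bound provides a linear code $\Sigma\subset\FF_2^d$ of dimension at least $3d/4$ and distance at least $d/25$. Both $d$ and $\Sigma$ are fixed from now on. We assume $s\ge2d$, so that a vertex and all its neighbors lie on one walk.

Order the edges at each vertex. A label $x_v\in\Sigma$ then assigns a bit to each edge at $v$. For each edge, impose the constraint that its two endpoints assign it the same bit. The resulting assignments of bits to edges form a linear space, the Tanner code, of dimension at least $dM/2-dM/4\ge m$.

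By Gaussian elimination, find a set of edges whose bits are free and determine the codeword. Identify some of these with the variables of $\varphi$, and constrain the others to be zero. Finally impose the clauses of $\varphi$, reading the bit of each edge from one fixed endpoint. Every constraint involves at most three vertices, and the solutions are in bijection with the satisfying assignments.

\begin{lemma}\label{lem:sdp}
For this system, the semidefinite functionals satisfy \eqref{eq:sep} with $\eta=0.99^{(s-1)/2}$.
\end{lemma}

\begin{proof}
Define functions of $(x,x')$ by
\[
f_1(v)=\alpha_v,\qquad f_{j+1}(v)=\alpha_v\,(Wf_j)(v),\qquad \bar f_j=\avg_vf_j(v),\qquad N_j=\avg_vf_j(v)^2 .
\]
Thus $f_j(v)$ is the average, over walks with $j$ vertices starting at $v$, of the indicator that $x$ and $x'$ agree along the walk. For $j\le s$ it lies in $\cF_1\otimes\cF_1$, and $\bar f_s=\avg_A\alpha_A$.

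We first prove a distance bound for the code. If $x_v\ne x'_v$ and the edge constraints at $v$ hold, then at least $d/25$ neighbors of $v$ have different labels in $x$ and $x'$. Hence $y_v((Wy)_v-1/25)\ge0$ under these constraints. This function involves one walk, and $\bar f_j^2$ is an average of indicators involving two walks. So (L) gives
\[
\pE\Big[\bar f_j^2\avg_vy_v(Wy)_v\Big]\ge\tfrac1{25}\,\pE[\bar f_j^2\bar y].
\]
The quadratic form $\bar y^2+\lambda\avg_vy_v^2-\avg_vy_v(Wy)_v$ is positive semidefinite, so it is a sum of squares of linear forms in $y$. Multiply it by $\bar f_j^2$, and use (S) and $y_v^2=y_v$. We obtain $\pE[\bar f_j^2\bar y^2]\ge(1/25-\lambda)\pE[\bar f_j^2\bar y]$, that is,
\begin{equation}\label{eq:dist}
\pE[\bar y\,\bar\alpha\,\bar f_j^2]\le0.965\,\pE[\bar y\,\bar f_j^2].
\end{equation}

Next we extend the walk by one step. Let $j<s$ and $e_v=(Wf_j)(v)-\bar f_j$, so that $f_{j+1}(v)^2=\alpha_v(\bar f_j+e_v)^2$. Since $\alpha_v\in\{0,1\}$, we have the identity
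\begin{equation}\label{eq:sos}
1.02\,\alpha_v\bar f_j^2+51e_v^2-f_{j+1}(v)^2=\tfrac1{50}\big(\alpha_v(\bar f_j-50e_v)\big)^2+51(y_ve_v)^2 .
\end{equation}
Moreover, both $N_j-\bar f_j^2$ and $\lambda^2(N_j-\bar f_j^2)-\avg_ve_v^2$ are positive semidefinite quadratic forms in $(f_j(v))_v$. After multiplication by $\bar y=\avg_uy_u^2$, these two expressions and \eqref{eq:sos} become sums of squares of elements of $\cF_3\otimes\cF_3$. Therefore (S) gives $\pE[\bar y(N_j-\bar f_j^2)]\ge0$ and, with \eqref{eq:dist},
\begin{align*}
\pE[\bar yN_{j+1}]&\le1.02\,\pE[\bar y\bar\alpha\bar f_j^2]+51\lambda^2\,\pE[\bar y(N_j-\bar f_j^2)]\\
&\le0.99\,\pE[\bar y\bar f_j^2]+0.99\,\pE[\bar y(N_j-\bar f_j^2)]=0.99\,\pE[\bar yN_j].
\end{align*}
By (L), $\pE[\bar yN_1]\le\pE[\bar y]\le1$. Hence $\pE[\bar y\bar f_s^2]\le\pE[\bar yN_s]\le0.99^{s-1}$. Finally, by (S) the form $(g,h)\mapsto\pE[\bar ygh]$ is positive semidefinite on $\cF_1\otimes\cF_1$. Cauchy--Schwarz gives $\pE[\bar y\bar f_s]^2\le\pE[\bar y]\,\pE[\bar y\bar f_s^2]\le0.99^{s-1}$.
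\end{proof}

We will also need the usual decoding property of expander codes \cite{SS}.

\begin{lemma}\label{lem:dec1}
A solution $z$ can be computed in polynomial time from any labelling which differs from it on at most $M/100$ vertices.
\end{lemma}

\begin{proof}
Let $D$ be the set of wrong vertices, and let $\beta=|D|/M\le1/100$. At each $v$, form the word of bits which the neighbors of $v$ assign to the edges at $v$, and relabel $v$ by the nearest element of $\Sigma$. The new label can be wrong only if $(W\one_D)_v\ge1/50$, and then $(W\one_D)_v-\beta\ge1/100$. Since $\avg_v((W\one_D)_v-\beta)^2\le\lambda^2\beta$, the new fraction of wrong vertices is at most $10^4\lambda^2\beta=\beta/4$. After $O(\log M)$ rounds there are none.
\end{proof}

\subsection{Polytopes}\label{sec:lp}

Here (S) is not available, so we use a code whose distance can be verified locally. Let $k=\lceil\log_2m\rceil$, and let $q\in[4k,8k]$ be a prime. Take $V=\FF_q^k$, $\Sigma=\FF_q$, and the complete graph with loops, so that $\cW=V^s$. Assume $s\ge q$.

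Require the restriction of $x$ to each line to be a polynomial of degree at most $k$, and of degree at most one if the line is parallel to an axis. The labellings with these properties are exactly the multilinear polynomials. Their values on $\{0,1\}^k$ are free and determine them. Identify some points of $\{0,1\}^k$ with the variables of $\varphi$. Constrain the values at these points to lie in $\{0,1\}$, constrain the other values on $\{0,1\}^k$ to be zero, and impose the clauses. Again the solutions are in bijection with the satisfying assignments.

\begin{lemma}\label{lem:lp}
For this system, the admissible functionals satisfy \eqref{eq:sep} with $\eta=2^{-s}$. A solution can be computed in time $M^{O(1)}$ from any labelling which differs from it on at most $M/100$ vertices.
\end{lemma}

\begin{proof}
Fix $u\in V$. The lines through $u$ partition $V\setminus\{u\}$. Two distinct polynomials of degree at most $k$ agree in at most $k\le(q-1)/2$ points. So for each such line $\Gamma$, its constraint implies
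\[
y_u\sum_{v\in\Gamma\setminus\{u\}}\alpha_v\le\frac{q-1}2\,y_u .
\]
For $j<s$, the function $\bar\alpha^j$ is an average of indicators involving one walk. Multiply by it, apply (L), and sum over $\Gamma$. Since $y_u\alpha_u=0$, we get $\pE[y_u\bar\alpha^{j+1}]\le\frac12\pE[y_u\bar\alpha^j]$. As $\avg_A\alpha_A=\bar\alpha^s$, this proves \eqref{eq:sep}.

To decode at $u$, find by exhaustive search the nearest polynomial of degree at most $k$ on each line through $u$, and take the majority of their values at $u$. By Markov's inequality, at least nine tenths of these lines contain at most $q/4+1<(q-k)/2$ wrong labels. On those lines the nearest polynomial is the correct one.
\end{proof}

\subsection{Proof of Theorem \ref{thm:geo}}

Use the semidefinite functionals in Section \ref{sec:sdp}, or the admissible functionals in Section \ref{sec:lp}. Take the least permitted $s$ for which $21\sqrt{sM\eta}\le m^{-2}$. The vector $\theta(\Lambda)$ has $n_0=(|\cW||\Sigma|^s)^6$ coordinates. In the first case $s=O(\log m)$ and $|\cW|=Md^{s-1}$, so $n_0=m^{O(1)}$. In the second case $s=O(\log M)$ and $\log M=O(\log m\log\log m)$, so $\log n_0=O((\log m\log\log m)^2)$.

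We first verify (i) and (ii) for $K_0=\theta(\cD)$, with $r=1$ and $\theta_w=\theta(\Lambda_z)$, where $z$ is the solution encoding $w$. Part (i) is Lemma \ref{lem:round}. For (ii), let $\|\nu-\theta_w\|\le1/20$. For each $\bA$ choose a label $a$ maximizing $\nu_{\bA,a}$. If $a\ne z_\bA$, then the coordinates belonging to $\bA$ contribute at least $|\cW|^{-6}/2$ to $\|\nu-\theta_w\|^2$. So at most a fraction $1/200$ of the choices are wrong. Label each $v$ by a plurality vote among the tuples $\bA$ which start at $v$. At most $M/100$ vertices receive a wrong label, and Lemma \ref{lem:dec1} or Lemma \ref{lem:lp} recovers $z$, hence $w$.

It remains to write $K_0$ in the stated form. Fix $b_0\in\Sigma$. A basis of $\cF_6$ consists of the products $\prod_{v\in U}\one\{x_v=b_v\}$, where $U$ lies on six walks and all $b_v\ne b_0$. Each indicator $\one\{x_\bA=a\}$ can be expanded in this basis in time polynomial in $n_0$. Hence Gaussian elimination gives a rational basis of the space $L_0$ of all vectors $\theta(\Lambda)$ such that $\Lambda$ is linear and vanishes on the indicators of violations.

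The coordinates of $\theta(\Lambda)$ sum to $|\cW|^3\Lambda(1)$. So in the admissible case $K_0=|\cW|^3P(L_0)$, and rescaling completes the proof.

In the semidefinite case, split each $\bA$ into two triples of walks. This arranges $\theta=\theta(\Lambda)$ as a symmetric matrix $X(\theta)$. Up to scaling it is the matrix of the form $(g,h)\mapsto\Lambda(gh)$ on a spanning set of $\cF_3$, and its trace is $\Lambda(1)$. Let $L$ consist of the block diagonal matrices
\[
\Phi(\theta)=\frac1{1+|\cW|^3}\begin{pmatrix}X(\theta)&0\\0&\operatorname{Diag}(\theta)\end{pmatrix},\qquad\theta\in L_0 .
\]
Then $\tr\Phi(\theta)=\Lambda(1)$, so $S(L)=\Phi(K_0)$, and $n\le4n_0^2$. The map $\Phi$ multiplies all distances by $r=\sqrt2/(1+|\cW|^3)$, so (i) carries over. For (ii), first project orthogonally onto $L$ and then apply $\Phi^{-1}$. \qed

\section{A Fixed Constraint Set}\label{sec:fixed}

So far $K$ has been part of the input. One may instead fix $K$, spend unlimited time designing an estimator, and ask only that it be fast to evaluate. The sets used in Section \ref{sec:main} are then easy, since $\theta_w$ can be stored. Theorem \ref{thm:geo} also produces sets with too many needles to store.

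Call $f:\{0,1\}^*\to\{0,1\}^*$ \emph{checkable} if the length of $f(u)$ is polynomially bounded in that of $u$, and the relation $v=f(u)$ is decidable in polynomial time.

\begin{theorem}\label{thm:fixed}
For each checkable $f$ there are spectrahedra $K_\ell=S(L_\ell)$ and noise levels $\sigma_\ell$, computable in time $\ell^{O(1)}$, with the following property. Suppose that for all large $\ell$ some randomized Boolean circuit of size at most $2^{\ell/3}$, reading digits of $Y$, has maximal risk over $K_\ell$ at most
\[
\frac{\sqrt\ell}{4000}\,\MM(K_\ell,\sigma_\ell).
\]
Then $f$ can be computed on inputs of length $\ell$ in randomized time $2^{O(\ell^2)}$, using $2^{\ell/2}$ bits of advice which depend only on $\ell$.
\end{theorem}

\begin{proof}
Encode gate by gate a circuit which checks $v=f(u)$, with $v$ padded to a fixed length. This gives a formula of size $\ell\le m\le\ell^{O(1)}$ with exactly one satisfying assignment for each $u\in\{0,1\}^\ell$, and that assignment contains $(u,f(u))$. Let $K_\ell$ be given by Theorem \ref{thm:geo}, and choose a rational $\sigma_\ell\in[r/(2\ell),r/\ell]$.

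For $\mu\in K_\ell$, let $\hat\nu$ and $\mu_0$ be the projections of $Y$ and $\mu$ onto $C_\varphi$. From $\|Y-\hat\nu\|\le\|Y-\mu_0\|$ we get $\|\hat\nu-\mu\|^2\le\|\mu_0-\mu\|^2+2\langle\xi,\hat\nu-\mu_0\rangle$. Since $C_\varphi$ is the convex hull of $2^\ell+1$ points of norm at most $r$,
\[
\MM(K_\ell,\sigma_\ell)\le r^2/m^2+2\sigma_\ell r\sqrt{2\log(2^\ell+1)}\le5r^2/\sqrt\ell .
\]
So the circuit has risk at most $r^2/800$. Use its description as the advice. Given $u$, Lemma \ref{lem:noise} shows that $O(e^{4\ell^2})$ runs on pure noise produce the assignment containing $(u,f(u))$ with probability at least $2/3$. We can recognize that assignment when it appears.
\end{proof}

Suppose that some checkable $f$ has no algorithm of this kind. Then there are a constant $c>0$ and one explicit sequence of spectrahedra on which, infinitely often, every circuit of size $2^{n^c}$ misses the minimax risk by a factor $n^c$. A candidate for $f$ maps $u\in\{0,1\}^\ell$ to the prime factorization of $2^{\ell^{10}}+u$. This hypothesis is less standard than those of Section \ref{sec:main}, and we do not know how to derive it from them.

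\section{Discussion}\label{sec:disc}

We showed that the minimax rate over a convex set can be out of reach of every polynomial time scheme, even when the set is the feasible region of an explicit linear or semidefinite program. Unless $\mathsf{NP}=\mathsf{RP}$, no general estimator with the guarantee of \cite{Ney} runs in polynomial time.

The quantitative picture is incomplete. Our exponent $c$ is very small and we have not tried to optimize it, while the LSE loses at most $\sqrt n$. It would be interesting to know whether any efficient general scheme improves on the exponent $1/2$. For polytopes our gap is larger than every power of $\log n$ but is not polynomial. The obstacle is Lemma \ref{lem:sdp}, where semidefiniteness is what allows a walk of bounded degree to replace independent vertices. Finally, it remains open to prove a gap for a fixed sequence of sets under a standard worst case assumption.

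\end{document}
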